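# Lambda Learning with Replay: A Remainder-Free Guarantee at Optimal Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Models that are served on a data stream must be refreshed far more often than they can be retrained. The Lambda Learner of Ramanath et al. replaces past losses by a quadratic, and its main theorem compares the updated model with the stale batch model up to a remainder that is cubic in the drift. We add a randomized replay of old mini-batches and prove the same inequality with no remainder, on arbitrary and even adaptive streams. With $O(q)$ loss evaluations per mini-batch on average, the served model also stays within $\tilde O(q^{-4})$ of full retraining in total discounted loss. We prove a matching lower bound, and show that deterministic learners lose a further factor equal to the effective length of the history. A gradient-only version determines the complexity of continual finite-sum minimization in the high-accuracy regime, improving both the upper and the lower bound of Mavrothalassitis et al.

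## 1 Introduction

Ranking and advertising models are used while their training data are still arriving. Ideally, the served model would minimize the cumulative loss after every mini-batch, but this takes at least one pass over the history per update. A cheaper substitute faces two difficulties:

- **Drift.** A local approximation of an old loss becomes inaccurate once the coefficients move away from the point where it was formed.
- **Feedback.** The served model determines which data are logged next, so the stream can depend on the learner's own errors.

The Lambda Learner [1] keeps a quadratic approximation of the past. Let $F_t$ be the discounted cumulative loss, $\lambda_t$ its strong convexity constant, $\beta_0$ the stale batch model and $\beta_t^{\rm inc}$ the incremental model. Theorem 4.2 of [1] states that

$$F_t(\beta_0)-F_t(\beta_t^{\rm inc})\ \ge\ \tfrac{\lambda_t}{2}\|\beta_0-\beta_t^{\rm inc}\|^2+O(\bar\gamma^3),\tag{1}$$

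where $\bar\gamma$ is the largest distance from an iterate to $\beta_0$ or to $\beta_t^{\rm inc}$.

The remainder in (1) can be negative. It collects one Taylor error per mini-batch, so it grows with the length of the history, and the learner has no control over $\bar\gamma$. The inequality also makes no comparison with retraining.

In this paper we remove the remainder, bound the gap to retraining, and determine how much computation such a bound requires. We use a resource that the architecture of [1] already has, namely the offline log of past mini-batches. As the coefficients move, we correct the quadratic with random samples from this log. Short movements trigger small samples, and long movements trigger large ones.

### 1.1 Related Work

Accumulating local quadratic models goes back to the extended Kalman filter [2] and underlies incremental Newton methods [3]. Luo and Song [4], de Vilmarest and Wintenberger [5], and Lee et al. [6] analyze such recursions when the data have a fixed target parameter. Their guarantees do not cover arbitrary streams. Daxberger et al. [7] combine a quadratic regularizer with replay for continual learning.

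From the optimization side, the closest work is by Mavrothalassitis et al. [8], who ask for an $\varepsilon$-minimizer of every prefix average of $T$ smooth losses. When the prefix averages are strongly convex, their method uses $\tilde O(T\varepsilon^{-1/3}+\varepsilon^{-1/2})$ gradients. They also show that no method in a natural first-order class has complexity $O(T\varepsilon^{-a})$ with $a<1/4$. These are the best bounds we know of for this problem.

Our techniques have several precedents. Gower et al. [9] use Hessians in control variates, and Zhou et al. [10] use nested reference points. Asi et al. [11] reduce variance along a binary tree. Carmon et al. [12] maintain matrix-vector products with dyadic reference points, at a cost governed by total movement. Multilevel sampling and lower bounds from randomly signed bumps are classical in parametric integration [13]. Bounding path length by the square root of the optimality gap is a standard Łojasiewicz-type argument [14]. We combine these ideas so that discounting, new arrivals and feedback cost only constant factors.

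### 1.2 Our Contributions

We make four contributions.

1. We show that the Lambda Learner can be strictly worse than the stale model under arbitrarily small drift, so the remainder in (1) cannot simply be deleted (Theorem 4.1).
2. We give a learner with replay that satisfies (1) with no remainder and stays within $\tilde O(q^{-4})$ of retraining (Theorem 4.2). This is our main result.
3. We prove that this trade-off is optimal and that attaining it requires randomization (Theorem 4.3).
4. For the problem of [8] with $T\lesssim1/\varepsilon$, we obtain the complexity $\tilde\Theta(\min\{T^2,\sqrt{T/\varepsilon}\})$. With Lipschitz Hessians and second-order evaluations it is $\tilde\Theta(\min\{T^2,T^{3/4}\varepsilon^{-1/4}\})$ (Corollary 4.4).

### 1.3 Terminology and Notation

Mini-batch $t$ arrives in *round* $t=0,\dots,T-1$ and has loss $f_t$. Coefficients lie in a closed convex set $\mathcal K\subseteq\mathbb R^d$. Norms are Euclidean for vectors and spectral for matrices. The letters $c,C$ denote positive absolute constants, and $\tilde O,\tilde\Theta$ hide logarithmic factors.

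## 2 Background

### 2.1 Learning on Data Streams

For a forgetting factor $\delta\in(0,1]$, define

$$F_t=\sum_{k=0}^t\delta^{t-k}f_k,\qquad n_t=\sum_{k=0}^t\delta^{t-k},\qquad n=n_{T-1}.$$

Thus $n_t$ is the effective length of the history. The *gap* of a model $\hat\beta_t$ served in round $t$ is

$$\operatorname{gap}_t=F_t(\hat\beta_t)-\min_{\mathcal K}F_t .$$

The gap is not divided by $n_t$.

Fix an order $p\in\{1,2\}$. We assume the following on $\mathcal K$, for known positive constants $\mu\le L$, $G$ and $M$.

- **(A1)** $F_t$ is $\lambda_t$-strongly convex and $\nabla F_t$ is $L_t$-Lipschitz, where $\lambda_t=\mu n_t$ and $L_t=Ln_t$.
- **(A2)** $\|\nabla f_k\|\le G$.
- **(A3)** $\nabla^pf_k$ is $M$-Lipschitz.

The case $p=2$ corresponds to [1]. For example, let $f_k$ be the mean logistic loss of a mini-batch, with arbitrary fixed-effect offsets and features of norm at most one, plus $\frac\mu2\|\beta\|^2$. The ball of radius $1/\mu$ contains every minimizer of every $F_t$. On it, we may take $G=2$, $L=\mu+\frac14$ and $M=\frac1{10}$.

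One *evaluation* returns the derivatives, up to order $p$, of one loss $f_k$ at one point $a$. It determines the affine map

$$g_k^a(x)=\begin{cases}\nabla f_k(a),&p=1,\\ \nabla f_k(a)+\nabla^2f_k(a)(x-a),&p=2.\end{cases}$$

By (A3),

$$\|\nabla f_k(x)-g_k^a(x)\|\le \tfrac Mp\|x-a\|^p.\tag{2}$$

The cost of a learner is its total number of evaluations, on new and old mini-batches together.

### 2.2 Incremental Learning

The recursion analyzed in [1], with the regularizer included in the losses, starts from $\beta_0^{\rm inc}=\beta_0=\arg\min f_0$ and $H_0=\nabla^2f_0(\beta_0)$. It sets

$$\beta_t^{\rm inc}=\arg\min_\beta\ f_t(\beta)+\tfrac\delta2\|\beta-\beta_{t-1}^{\rm inc}\|^2_{H_{t-1}},\qquad H_t=\delta H_{t-1}+\nabla^2f_t(\beta_t^{\rm inc}),\tag{3}$$

where $\|v\|_H^2=v^\top Hv$. Each loss is expanded once and never revisited.

## 3 Lambda Learning with Replay

Our learner takes a budget $q\ge1$, a failure probability $\rho\in(0,1)$ and any stale model $\beta_0\in\mathcal K$. Its parameters are

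$$h=\frac{G}{\mu q},\qquad b=\frac h{\sqrt n},\qquad \alpha=\frac{3p}2,\qquad \Lambda=\log\frac{270\,dqT}{\rho},\qquad \eta_t=120\,Mh^p\sqrt{n_t\Lambda}.$$

### 3.1 Formulation for Corrected Updates

The learner moves a working point, the *cursor*, along a polygonal path that starts at $\beta_0$. Let $x(s)$ be its position after it has travelled distance $s$, and let $s_k$ be the distance travelled when $f_k$ arrives. On arrival, $f_k$ is expanded at the cursor.

*Tick* $i\ge1$ occurs when the distance travelled reaches $ib$. Let $t_i$ be the round in which this happens, and put $x_i=x(ib)$. Let $i^-$ be $i$ with its lowest nonzero binary digit cleared. The *span* of the tick is $r_i=(i-i^-)b$, and we write $u_i=r_i/h$.

For $i\ge0$ let $a_{k,i}=x(\max\{s_k,ib\})$. For $i\ge1$ define

$$D_{k,i}=g_k^{a_{k,i}}-g_k^{a_{k,i^-}},\qquad E_i=\sum_{k\le t_i}\delta^{t_i-k}D_{k,i}.$$

The correction $E_i$ advances all expansion points from tick $i^-$ to tick $i$. If $k>t_i$, then $s_k\ge ib$, so $D_{k,i}=0$.

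Let $I$ be the latest tick, with $I=0$ initially. Let $\mathcal C(I)$ consist of the positive terms of the sequence $I,I^-,(I^-)^-,\dots$. Telescoping gives

$$\sum_{k\le t}\delta^{t-k}g_k^{a_{k,I}}=\sum_{k\le t}\delta^{t-k}g_k^{x(s_k)}+\sum_{i\in\mathcal C(I)}\delta^{t-t_i}E_i.\tag{4}$$

Every expansion point on the left is within $b$ of the cursor. For $p=2$, the first sum on the right is the gradient of a running quadratic like the one in (3).

### 3.2 Sampled Corrections

At tick $i$, put $w_k=\delta^{t_i-k}$ for $k\le t_i$. Call $k$ *heavy* if $w_k>u_i^{-\alpha}$, and *light* otherwise. Let $W_i$ be the total weight of the light indices. Draw

$$m_i=\big\lceil n_{t_i}\min\{1,u_i^\alpha\}\big\rceil$$

fresh independent light indices $k_1,\dots,k_{m_i}$ with probabilities $w_k/W_i$, and set

$$\hat E_i=\sum_{k\ \rm heavy}w_kD_{k,i}+\frac{W_i}{m_i}\sum_{l=1}^{m_i}D_{k_l,i}.\tag{5}$$

The second term is omitted if no index is light. Each $D_{k,i}$ costs two evaluations. Our estimate of $\nabla F_t$ is

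$$\hat g=\sum_{k\le t}\delta^{t-k}g_k^{x(s_k)}+\sum_{i\in\mathcal C(I)}\delta^{t-t_i}\hat E_i.\tag{6}$$

### 3.3 Algorithm Details

In round $t$, with the cursor at $x$, the learner computes

$$x^+=\arg\min_{y\in\mathcal K}\ \hat g(x)^\top y+\tfrac{L_t}2\|y-x\|^2+9\eta_t\|y-\beta_0\|.\tag{7}$$

If $L_t\|x^+-x\|\le4\eta_t$, it serves $\hat\beta_t=x^+$ and leaves the cursor at $x$. Otherwise it moves the cursor straight to $x^+$, processes the ticks it passes, and repeats. Appendix A lists the steps.

The last term of (7) is what removes the remainder. It allows the model to leave $\beta_0$ only when the estimated gain exceeds what estimation error could explain.

## 4 Theory

We first identify the exact order of the error of (3). We then state the guarantee with replay and show that it is optimal. All proofs are in Appendix B.

### 4.1 Updates without replay

**Theorem 4.1.** *Let the $f_k$ be convex, and let (A1) and (A3) hold on $\mathbb R^d$ with $p=2$. Then (3) satisfies*

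$$F_t(\beta_t^{\rm inc})-\min F_t\le \frac{M^2n_t\bar\gamma^4}{8\mu}.$$

*For every $\delta\in(0,1]$ and $\gamma\in(0,\frac12]$, there are strongly convex losses on $\mathbb R$ with $\mu=M=1$ and $\bar\gamma=\gamma$ such that*

$$F_2(\beta_2^{\rm inc})\ge F_2(\beta_0)+c\,\delta^2\gamma^4.$$

The upper bound is the usual incremental Newton estimate [3, 4], written with discounting. The example is consistent with (1), but it shows that (1) does not imply an improvement over the stale model.

### 4.2 Updates with replay

Define

$$\mathcal E(q)=\frac{M^2}{\mu}\Big(\frac{G}{\mu q}\Big)^{2p}.$$

**Theorem 4.2 (main theorem).** *Let the stream satisfy (A1)–(A3). Each $f_t$ may depend on everything that happened before round $t$, including the learner's random choices. With probability at least $1-\rho$, Algorithm 1 makes at most $CqT$ evaluations and, for all $t<T$,*

$$F_t(\beta_0)-F_t(\hat\beta_t)\ \ge\ \tfrac{\lambda_t}2\|\beta_0-\hat\beta_t\|^2,\tag{8}$$

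$$F_t(\hat\beta_t)-\min_{\mathcal K}F_t\ \le\ C\,\mathcal E(q)\,\Lambda.\tag{9}$$

**Note.** Inequality (8) is (1) without its remainder. It could be met on its own by never updating, which (9) rules out. The remainder in (1) is of order $Mn_t\bar\gamma^3$. By contrast, the right side of (9) does not involve $\bar\gamma$, $\delta$ or $L$, and depends only logarithmically on the length of the stream.

### 4.3 Optimality of the cost

The next result holds even if an evaluation returns the value and all derivatives of a loss at a point.

**Theorem 4.3.** *Let $d=1$, $\delta\in(0,1]$, $L\ge3\mu$ and $1\le q\le n/600$. Suppose that either $p=2$ and $q\ge MG/\mu^2$, or $p=1$ and $M=3\mu$. Consider any learner that makes at most $qT$ evaluations. Each of the following holds for some fixed stream of strongly convex losses satisfying (A1)–(A3) on an interval.*

*(a) $\max_t\mathbb E[\operatorname{gap}_t]\ge c\,\mathcal E(q)$.*

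*(b) Given $\rho\in[e^{-n/8},e^{-3}]$, we have $\max_t\operatorname{gap}_t\ge c\,\mathcal E(q)\log(1/\rho)$ with probability greater than $\rho$.*

*(c) If the learner is deterministic, then $\max_t\operatorname{gap}_t\ge c\,n\,\mathcal E(q)$.*

When $\rho\le1/(dT)$ and $q\le T$, we have $\Lambda=O(\log(1/\rho))$. In the range of part (b), the bound (9) is then optimal up to absolute constants. Part (c) covers every deterministic schedule of incremental updates and offline retraining. At equal cost, all of them lose a factor of order $n/\Lambda$ against Algorithm 1.

**Corollary 4.4.** *Let $\delta=1$. Fix $G,M,\mu$ and $L\ge3\mu$, with $M\ge3\mu$ if $p=1$. The guarantee*

$$\mathbb E[\operatorname{gap}_t]\le\varepsilon(t+1)\quad\text{for all }t<T$$

*can be met with $\tilde O(T+T^{1-1/(2p)}\varepsilon^{-1/(2p)})$ evaluations. There are $T_0,c_1>0$, depending only on the fixed parameters, such that for $T_0\le T\le c_1/\varepsilon$ the optimal number of evaluations is*

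$$\tilde\Theta\big(\min\{T^2,\ T^{1-1/(2p)}\varepsilon^{-1/(2p)}\}\big).$$

**Note.** For $p=1$, this improves the upper bound of [8] whenever $T\gg\varepsilon^{-1/3}$. At $T=1/\varepsilon$, for instance, the cost falls from $\tilde O(\varepsilon^{-4/3})$ to $\tilde O(\varepsilon^{-1})$. The cost per mini-batch peaks at $T\asymp\varepsilon^{-1/(2p+1)}$. Hence the best exponent in a bound of the form $\tilde O(T\varepsilon^{-a})$ is $1/3$ for $p=1$, which closes the gap between $1/4$ and $1/3$ in [8]. For $p=2$ it is $1/5$.

## 5 System Considerations

The nearline state consists of the running quadratic and the $O(\log(qT))$ corrections in $\mathcal C(I)$, for a total of $O(d^p\log(qT))$ numbers. The log must support random access and record the arrival point $x(s_k)$ and distance $s_k$ with each mini-batch. Unlike (3), the method is therefore not single-pass.

The evaluation bound is amortized, since an occasional tick requires a full pass. Step (7) uses no evaluations and is repeated $\tilde O(L/\mu)$ times per round. Our guarantees concern the worst case, and (3) may be more accurate on streams with little drift. We have not optimized constants or run experiments.

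## 6 Conclusion

Sampled replay turns the approximate guarantee of the Lambda Learner into an exact one and keeps the served model close to full retraining on arbitrary streams. The resulting trade-off between evaluations and accuracy is optimal. Spreading the evaluations evenly across rounds, and treating diagonal Hessian approximations, are natural next questions.

## A Algorithm

**Algorithm 1: Lambda Learning with Replay**

1. Set $x=\beta_0$ and $I=0$.
2. For $t=0,\dots,T-1$:
   1. Multiply all stored affine maps by $\delta$. Evaluate $f_t$ at $x$ and add $g_t^x$ to the first sum in (6).
   2. Compute $x^+$ from (6) and (7).
   3. If $L_t\|x^+-x\|\le4\eta_t$, serve $\hat\beta_t=x^+$ and end the round.
   4. Otherwise move $x$ to $x^+$. For each tick $i$ passed, in order, compute $\hat E_i$ by (5), set $I=i$, and discard the corrections outside $\mathcal C(I)$. Return to step 2.2.

## B Optimality Gaps and Evaluation Costs

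We begin with three facts about the weights. The sequence $n_t$ is nondecreasing. The ratio $n_t/(t+1)$ is nonincreasing, because it averages a nonincreasing sequence. Also $1/n_t=(1-\delta)+\delta^{t+1}/n_t\le(1-\delta)+1/(t+1)$. Hence, for $k\le t$,

$$n_k\ge \frac{k+1}{t+1}\,n_t,\qquad \sum_{k\le t}\frac1{\sqrt{n_k}}\le\frac{2(t+1)}{\sqrt{n_t}},\qquad \min\Big\{t+1,\frac1{1-\delta}\Big\}\le2n_t.\tag{10}$$

Call an estimate used in (7) *accurate* if $\|\hat g(x)-\nabla F_t(x)\|\le\eta_t$. Put $N=90qT$.

**Lemma B.1.** *With probability at least $1-\rho$, every estimate computed while $I\le N$ is accurate.*

*Proof.* We use the matrix Hoeffding inequality ([15], Theorem 1.3, applied to the self-adjoint dilation). If $X_1,\dots,X_m$ are independent centered $d\times(d+1)$ matrices with $\|X_l\|\le K$, then

$$\Pr\Big[\Big\|\frac1m\sum_lX_l\Big\|>K\sqrt{8\Lambda/m}\Big]\le(2d+1)e^{-\Lambda}.$$

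Condition on everything before the draws at tick $i$. For $k\le t_i$ we have $a_{k,i}=x_i$ and $\|a_{k,i^-}-x_i\|\le r_i$. Let $J_k$ be the Jacobian of $D_{k,i}$, which is zero if $p=1$. By (2) and (A3),

$$\|D_{k,i}(x_i)\|\le Mr_i^p,\qquad r_i\|J_k\|\le Mr_i^p.$$

So the matrix $Z_k=[\,D_{k,i}(x_i),\ r_iJ_k\,]$ has norm at most $\sqrt2Mr_i^p$. The vector $D_{k,i}(x)$ is the product of $Z_k$ with $(1,(x-x_i)/r_i)$, and the latter has norm at most $\sqrt2$ when $\|x-x_i\|\le r_i$.

Apply the inequality to the centered $Z_{k_l}$, with $K=2\sqrt2Mr_i^p$. Except with probability $3de^{-\Lambda}=\rho/N$,

$$\sup_{\|x-x_i\|\le r_i}\|\hat E_i(x)-E_i(x)\|\le12\,Mr_i^p\,W_i\sqrt{\Lambda/m_i}.\tag{11}$$

By a union bound, with probability at least $1-\rho$ this holds for every tick $i\le N$ that occurs. We work on this event. Since (11) is uniform in $x$, it does not matter how later positions depend on the draws.

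The light weights form a geometric sequence whose largest term is at most $\min\{1,u_i^{-\alpha}\}$. Thus $W_i\le n_{t_i}\min\{1,u_i^{-\alpha}\}$. Substituting this, the value of $m_i$ and $r_i=hu_i$, the right side of (11) is at most

$$12\,Mh^p\sqrt{n_{t_i}\Lambda}\ \min\{u_i^{p/4},u_i^{-p/2}\}.$$

Now let the cursor be at $x$ in round $t$, with $I\le N$. Each $i\in\mathcal C(I)$ satisfies $I+1\le i+(i-i^-)$. The distance travelled is less than $(I+1)b$, so $\|x-x_i\|\le r_i$ and (11) applies. The spans in $\mathcal C(I)$ are distinct numbers of the form $2^jb$, so

$$\sum_{i\in\mathcal C(I)}\min\{u_i^{p/4},u_i^{-p/2}\}\le\frac1{1-2^{-1/4}}+\frac1{1-2^{-1/2}}<9.8.$$

Finally, by (2), the left side of (4) at $x$ differs from $\nabla F_t(x)$ by at most $n_tMb^p\le Mh^p\sqrt{n_t}$. The total error is at most $(12\cdot9.8+1)Mh^p\sqrt{n_t\Lambda}\le\eta_t$. ∎

For $y\in\mathcal K$, define

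$$\Phi_t(y)=F_t(y)+9\eta_t\|y-\beta_0\|,\qquad \Delta_t(y)=\Phi_t(y)-\min_{\mathcal K}\Phi_t.$$

**Lemma B.2.** *Suppose the estimate in (7) is accurate, and let $\ell=\|x^+-x\|$.*

*(i) If the round ends, then (8) holds and $\operatorname{gap}_t\le162\,\eta_t^2/\lambda_t$.*

*(ii) If the cursor moves, then $\sqrt{\Delta_t(x)}-\sqrt{\Delta_t(x^+)}\ge\sqrt{\lambda_t}\,\ell/14$.*

*Proof.* Let $\psi$ equal $9\eta_t\|\cdot-\beta_0\|$ on $\mathcal K$ and $+\infty$ elsewhere. Optimality in (7) says that $\zeta=L_t(x-x^+)-\hat g(x)$ is a subgradient of $\psi$ at $x^+$. By accuracy and (A1),

$$\|\nabla F_t(x^+)+\zeta\|\le2L_t\ell+\eta_t.$$

Strong convexity therefore gives, for all $y\in\mathcal K$,

$$\Phi_t(y)\ge\Phi_t(x^+)-(2L_t\ell+\eta_t)\|y-x^+\|+\tfrac{\lambda_t}2\|y-x^+\|^2.\tag{12}$$

(i) Here $2L_t\ell+\eta_t\le9\eta_t$. Take $y=\beta_0$ in (12). The penalty in $\Phi_t(x^+)$ covers the negative term, which leaves (8). For general $y$, the penalty is $9\eta_t$-Lipschitz, so

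$$F_t(x^+)-F_t(y)\le18\eta_t\|y-x^+\|-\tfrac{\lambda_t}2\|y-x^+\|^2\le162\,\eta_t^2/\lambda_t.$$

(ii) Here $\eta_t<L_t\ell/4$. Smoothness of $F_t$ and convexity of $\psi$ give

$$\Phi_t(x^+)-\Phi_t(x)\le(\nabla F_t(x)+\zeta)^\top(x^+-x)+\tfrac{L_t}2\ell^2\le\eta_t\ell-\tfrac{L_t}2\ell^2\le-\tfrac{L_t}4\ell^2.\tag{13}$$

Minimizing the right side of (12) over $\|y-x^+\|$ gives

$$\sqrt{\Delta_t(x^+)}\le\frac{2L_t\ell+\eta_t}{\sqrt{2\lambda_t}}\le\frac{1.6\,L_t\ell}{\sqrt{\lambda_t}}.\tag{14}$$

Using (14), then $\lambda_t\le L_t$, then (13), we get

$$\Big(\sqrt{\Delta_t(x^+)}+\frac{\sqrt{\lambda_t}\,\ell}{14}\Big)^2\le\Delta_t(x^+)+\Big(\frac{3.2}{14}+\frac1{196}\Big)L_t\ell^2\le\Delta_t(x).\qquad∎$$

**Lemma B.3.** *Consider any moment in round $t$ at which all estimates used so far have been accurate. Let $\ell_k$ be the distance travelled so far in round $k$. Then*

$$\sum_{k\le t}\sqrt{n_k}\,\ell_k\le\frac{90\,G(t+1)}{\mu\sqrt{n_t}}.$$

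*Proof.* We bound the increase of $\sqrt\Delta$ caused by an arrival. Let $x$ be the cursor when $f_k$ arrives, and let $y$ minimize $\Phi_k$. With the conventions $\Phi_{-1}=\Delta_{-1}=0$ and $\eta_{-1}=n_{-1}=0$,

$$\Phi_k=\delta\Phi_{k-1}+f_k+9(\eta_k-\delta\eta_{k-1})\|\cdot-\beta_0\|.$$

Since $\eta_k=\eta_0\sqrt{n_k}$ and $n_k-\delta n_{k-1}=1$, we have $0\le\eta_k-\delta\eta_{k-1}\le\eta_0/\sqrt{n_k}$.

If $x=\beta_0$, the last term of $\Phi_k$ is no larger at $x$ than at $y$. Otherwise the cursor left $\beta_0$ in some round $j<k$. By (7), this required $\|\hat g(\beta_0)\|>9\eta_j$, and hence

$$n_jG\ge\|\nabla F_j(\beta_0)\|>8\eta_0\sqrt{n_j}.$$

Then $\eta_0/\sqrt{n_k}\le G/8$, so the last term is $\frac98G$-Lipschitz. In both cases,

$$\Delta_k(x)\le\Delta_{k-1}(x)+\tfrac{17}8G\|x-y\|\le\Delta_{k-1}(x)+\tfrac{17}8G\sqrt{2\Delta_k(x)/\lambda_k}.$$

Solving this quadratic inequality gives

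$$\sqrt{\Delta_k(x)}\le\sqrt{\Delta_{k-1}(x)}+3.1\,G/\sqrt{\lambda_k}.\tag{15}$$

The value of $\sqrt\Delta$ at the cursor is nonnegative, so its total decrease is at most its total increase. By Lemma B.2(ii) and (15),

$$\frac1{14}\sum_{k\le t}\sqrt{\mu n_k}\,\ell_k\le\sum_{k\le t}\frac{3.1\,G}{\sqrt{\mu n_k}}.$$

The claim follows from (10). ∎

### B.1 Proof of Theorem 4.1

Write $\beta_k$ for $\beta_k^{\rm inc}$. We claim that

$$\sum_{k\le t}\delta^{t-k}g_k^{\beta_k}(y)=H_t(y-\beta_t).$$

For $t=0$ this follows from $\nabla f_0(\beta_0)=0$. Inductively, the left side equals $\delta H_{t-1}(y-\beta_{t-1})+g_t^{\beta_t}(y)$. This map has Jacobian $H_t$, and it vanishes at $\beta_t$ by optimality in (3), which proves the claim.

Taking $y=\beta_t$ and using (2) gives $\|\nabla F_t(\beta_t)\|\le Mn_t\bar\gamma^2/2$. The gap is at most $\|\nabla F_t(\beta_t)\|^2/(2\mu n_t)$, which is the upper bound.

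For the example, let $\chi(\beta)=\frac12\beta^2+\log(1+e^{\beta-1})$. Then $|\chi'''|\le1$ everywhere and $\chi'''\ge c$ on $[0,\frac12]$. Take

$$f_0=\tfrac12\beta^2,\qquad f_1=\chi(\beta)-(\delta\gamma+\chi'(\gamma))\beta,\qquad f_2=\tfrac12\beta^2-\delta f_1'(0)\beta.$$

Recursion (3) gives $\beta_0=0$, $\beta_1=\gamma$, $H_1=\delta+\chi''(\gamma)\le3$ and

$$\beta_2=\frac{\delta\,(H_1\gamma+f_1'(0))}{1+\delta H_1}=\frac{\delta}{1+\delta H_1}\int_0^\gamma s\,\chi'''(s)\,ds\ \in\ [c\delta\gamma^2,\gamma].$$

So $\bar\gamma=\gamma$. Since $F_2'(0)=0$ and $F_2''\ge1$, we have $F_2(\beta_2)-F_2(\beta_0)\ge\beta_2^2/2$. ∎

### B.2 Proof of Theorem 4.2

Work on the event of Lemma B.1.

**Accuracy.** The first estimate is accurate, since $I=0$. Suppose all estimates so far have been accurate. The quantity $(t+1)/\sqrt{n_t}$ is nondecreasing and $n_k\ge1$. So by Lemma B.3, the distance travelled, including the latest move, is at most

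$$\frac{90\,GT}{\mu\sqrt n}=Nb.$$

Thus $I\le N$, and the next estimate is accurate. By induction all estimates are accurate, and there are at most $N$ ticks.

**Termination.** By (13) and (14), each move divides $\Delta_t$ by at least $1+\mu/(11L)$. By (13), a move requires $\Delta_t(x)\ge4\eta_t^2/L_t$. Since (15) bounds the initial value of $\Delta_t$, each round ends after $\tilde O(L/\mu)$ moves.

Lemma B.2(i) now gives (8). It also gives (9), because $\eta_t^2/\lambda_t=120^2\,\mathcal E(q)\Lambda$.

**Cost of one tick.** Consider a tick in round $t$ with span $uh$. If $u\le1$, no index is heavy. If $u>1$, then by (10) the number of heavy indices is at most

$$\min\Big\{t+1,\ 1+\frac{\alpha\log u}{1-\delta}\Big\}\le2n_t(1+\alpha\log u).$$

The tick therefore costs at most $2+2n_t\,\pi(u)$ evaluations, where

$$\pi(u)=\begin{cases}u^\alpha,&u\le1,\\ 3+2\alpha\log u,&u>1.\end{cases}$$

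It also costs at most $4(t+1)$. Since $\frac32\le\alpha\le3$, the sum of $\pi(u)/u$ over the possible values $u=2^jb/h$ is at most an absolute constant.

**Total cost.** Group the rounds into epochs $2^e\le t+1<2^{e+1}$. Let $\tau$ be the last round of an epoch. By (10), $n_t\ge n_\tau/2$ throughout the epoch. By Lemma B.3, the distance $\ell$ travelled during it satisfies

$$\ell\le128\,qh\,(\tau+1)/n_\tau.$$

Two distinct ticks are at least the smaller of their spans apart along the path. So the epoch contains at most one tick of span greater than $\ell$, and at most $2\ell/(uh)$ ticks of each span $uh\le\ell$. Apart from two evaluations per tick, its ticks cost at most

$$4(\tau+1)+\frac{4n_\tau\ell}h\sum_u\frac{\pi(u)}u\le Cq(\tau+1).$$

The values $\tau+1$ sum to at most $3T$ over all epochs. Adding $2N$ for the ticks and $T$ for the arrivals gives at most $CqT$ evaluations. ∎

### B.3 Proof of Theorem 4.3

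The minimizer will sweep repeatedly through about $q$ cells. Within each cell, its exact position depends on one hidden sign from each past mini-batch.

**The stream.** Set

$$B=\lfloor n/4\rfloor,\qquad Q=\lceil8q\rceil,\qquad R=\frac G{20\mu},\qquad \omega=\frac RQ,\qquad A=\frac{M\omega^{p-1}}3.$$

The hypotheses give $B\ge n/8$, $B\ge8Q$ and $A\le\mu$. Let $\mathcal K=[0,R]$, divided into $Q$ cells of width $\omega$.

Fix a smooth function $\phi$, supported in $(-\frac12,\frac12)$, whose first three derivatives are bounded in absolute value by $\frac14$, and with $\phi'=c_0>0$ on $[-\frac14,\frac14]$. Define

$$z_t=R\cdot\operatorname{dist}(t/B,2\mathbb Z),\qquad y_0=0,\qquad y_k=z_{k-1}+n_k(z_k-z_{k-1}).$$

Since $y_k=n_kz_k-\delta n_{k-1}z_{k-1}$, we have $\sum_{k\le t}\delta^{t-k}y_k=n_tz_t$. For independent uniform signs $\sigma_{kj}$, let

$$f_k(\beta)=\mu(\beta-y_k)^2+A\omega^2\sum_{j=1}^Q\sigma_{kj}\,\phi\big(\beta/\omega-j+\tfrac12\big).$$

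The bumps have disjoint supports, so $\mu\le f_k''\le3\mu$. If $p=2$, then also $|f_k'''|\le A/(4\omega)\le M$. On $\mathcal K$,

$$|f_k'|\le2\mu(R+nR/B)+\mu\omega/4\le G.$$

Thus (A1)–(A3) hold for every choice of signs. The minimizer of $f_0$ is always $\beta_0=0$.

**The minimizers.** The derivative $F_t'(\beta)$ differs from $2\mu n_t(\beta-z_t)$ by at most $A\omega n_t/4$. So the minimizer $\beta_t^*$ of $F_t$ on $\mathbb R$ is within $\omega/8$ of $z_t$.

Divide the rounds into $S=\lfloor T/B\rfloor$ consecutive blocks of length $B$, ignoring any leftover rounds. For each block $i$ except the last, and each cell $j$, fix a round $t(i,j)$ in the next block at which $z_t$ is within $R/B\le\omega/8$ of the center of cell $j$. At that round $\beta_t^*$ is within $\omega/4$ of the center, where the bump is linear. Hence $\beta_t^*\in\mathcal K$ and

$$\beta_t^*=z_t-\frac{\theta}{2\mu n_t}\sum_{k\le t}\delta^{t-k}\sigma_{kj},\qquad \theta=c_0A\omega.\tag{16}$$

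Since $\omega\ge G/(180\mu q)$, we have $\theta^2/\mu\ge c\,\mathcal E(q)$. For $k$ in block $i$, the weight in (16) satisfies $\delta^{t-k}\ge1-2B(1-\delta)\ge\frac12$.

**Unseen signs.** The answer to an evaluation depends on at most one sign, which we reveal to the learner. Call the pair $(i,j)$ *open* if, at the end of the run, at least $B/2$ of the signs $\sigma_{kj}$ with $k$ in block $i$ are unrevealed.

Since $(S-1)B\ge T-2B\ge T/2$, there are at least $4qT/B$ pairs. At most $2qT/B$ of them fail to be open. So at least half of the pairs are open in every run.

Condition on the learner's random bits and on the whole transcript. The served models are then fixed, while the unrevealed signs remain independent and uniform. For an open pair with $t=t(i,j)$, let $X=\sum\delta^{t-k}\sigma_{kj}$, summed over its unrevealed signs.

Given all other signs, (16) shows that $\hat\beta_t-\beta_t^*$ is a constant plus $\theta X/(2\mu n_t)$. The variable $X$ is symmetric, and $\operatorname{gap}_t\ge\frac{\mu n_t}2(\hat\beta_t-\beta_t^*)^2$. Therefore, for every $\xi>0$,

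$$\Pr\Big[\operatorname{gap}_t\ge\frac{\theta^2\xi^2}{8\mu n}\Big]\ge\Pr[X\ge\xi].\tag{17}$$

For an integer $1\le v\le B/2$, split the terms of $X$ into $v$ groups, each of size at least $B/(4v)$. Each group sum $Y$ is symmetric, with $\mathbb EY^2\ge B/(16v)$ and $\mathbb EY^4\le3(\mathbb EY^2)^2$. The Paley–Zygmund inequality gives $\Pr[Y\ge\frac12\sqrt{\mathbb EY^2}]\ge\frac3{32}$. The groups are independent, so

$$\Pr\big[X\ge\sqrt{Bv}/8\big]\ge(3/32)^v.$$

By (17), conditionally on the transcript, every open pair satisfies

$$\Pr\big[\operatorname{gap}_{t(i,j)}\ge c\,v\,\mathcal E(q)\big]\ge(3/32)^v>e^{-3v}.\tag{18}$$

**The three claims.** For (a), some fixed pair is open with probability at least $\frac12$. Apply (18) to it with $v=1$.

For (b), apply (18) to the first open pair, which is determined by the transcript, with $v=\lfloor\frac13\log(1/\rho)\rfloor$. The range of $\rho$ ensures that $1\le v\le B/2$. In both (a) and (b), averaging over the signs yields a fixed stream.

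For (c), we have $X\ge B/4$ with positive probability. By (17), some choice of signs then gives a gap of at least $\theta^2B^2/(128\mu n)\ge c\,n\,\mathcal E(q)$. ∎

### B.4 Proof of Corollary 4.4

**Upper bound.** Serve the rounds with $2^e\le t+1<2^{e+1}$ from a fresh copy of Algorithm 1, run from round $0$ with horizon $\min\{T,2^{e+1}\}$. Take $\rho=\min\{\frac12,\varepsilon\mu/G^2\}$. Choose

$$q_e=\tilde O\big(1+(2^e\varepsilon)^{-1/(2p)}\big)$$

so that the right side of (9) is at most $2^e\varepsilon/2$. If a copy would exceed the evaluation bound of Theorem 4.2, stop it and serve $\beta_0$.

By (A1) and (A2), every point of $\mathcal K$ has gap at most $(t+1)G^2/(2\mu)$. Failures therefore add at most $\varepsilon(t+1)/2$ to the expected gap. The total cost is

$$\sum_eO(2^eq_e)=\tilde O\big(T+T^{1-1/(2p)}\varepsilon^{-1/(2p)}\big),$$

and the second term dominates when $T\le1/\varepsilon$. Alternatively, running projected gradient descent on each $F_t$ costs $\tilde O(T^2)$.

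**Lower bound.** If $p=1$, restrict to streams with $M=3\mu$. Let

$$q=\min\big\{T/600,\ c'(T\varepsilon)^{-1/(2p)}\big\},$$

where $c'$ depends only on the fixed parameters and is small enough that the bound of Theorem 4.3(a) exceeds $T\varepsilon$. For $T_0$ large and $c_1$ small, this $q$ satisfies the hypotheses of that theorem. Hence $qT$ evaluations do not suffice. ∎
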